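\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,natbib,algorithm,algpseudocode}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\SymC}{\mathbb{S}_{\C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact Model Testing in Linear Structural Equation Models\\ using Auxiliary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
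We give a test of fit for linear structural equation models (SEMs) with normal errors whose level is guaranteed in finite samples, for every graph and every parameter value. The coefficients need not be identified, the instruments may be arbitrarily weak, and the critical value depends on the model only through its degrees of freedom. At regular parameter values the test attains the asymptotic local power of the likelihood ratio test. The likelihood ratio test has no such guarantee, even asymptotically. We exhibit models, identified by auxiliary variables and with a single overidentifying constraint, that it falsely rejects with probability arbitrarily close to one. Our main tool is a randomized transformation of a sample with unknown covariance matrix. Outside an observable failure event, it returns an invertible function of that matrix plus exactly normal noise of known variance. It loses a vanishing fraction of the information whenever the number of variables is of smaller order than the sample size. The same construction yields exact tests of nested models and exact confidence sets for causal effects.
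\end{abstract}

\section{Introduction}

A causal effect estimated from observational data is only as credible as the model that identifies it. In a linear structural equation model (SEM), the assumptions are the missing edges of a graph, and they can be checked to the extent that they constrain the covariance matrix. Model testing therefore has two parts. One must know what the model implies, and one must decide whether a finite sample contradicts those implications.

Graphical methods have made steady progress on the first part \citep{foygel12,chen14,ommen17,ommen22}. In particular, \citet{chen17} showed how to identify coefficients in rounds. Once the coefficient $\beta$ of an edge $x\to y$ is available, the \emph{auxiliary variable} (AV) $y^*=y-\beta x$ can serve as an instrument in the next round. Spare instruments yield overidentifying constraints, and coefficients known from outside sources yield z-overidentifying constraints.

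The second part is less well understood. The usual procedure compares the likelihood ratio (LR) statistic with a $\chi^2_k$ distribution, where $k$ is the number of degrees of freedom. This is justified asymptotically at regular parameter values. However, each round of identification divides by the strength of an instrument, and where such a quantity vanishes the model may be singular. The LR statistic can then have a different limit \citep{drton09}, and at any given sample size the approximation also fails nearby. For a single equation with observed instruments and homoskedastic errors, the $\chi^2$ critical value remains safe \citep{guggenberger12}. We will see that with auxiliary instruments it can be arbitrarily unsafe. Existing remedies are asymptotic, give up power, or need a critical value computed separately for each model (see Section \ref{sec:related}).

In this paper, we construct a test that is \emph{exact}, meaning that it rejects a true model with probability at most $\alpha$ at the actual sample size. It applies to every linear SEM with normal errors, and its critical value is a quantile of a fixed combination of two $\chi^2_k$ variables. It needs neither an identification formula nor a list of constraints, yet it is consistent against the violation of any equality constraint of the model. At regular parameter values it has the local power of the LR test.

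The test has two ingredients. The first, which is our main technical contribution, converts a sample with unknown covariance matrix into one observation of a normal mean with known variance, with no appeal to the central limit theorem. The second is to fit the model with complex parameter values, which lets us adapt a geometric result of \citet{klartag18}. We also use the construction to test individual assumptions and to build confidence sets for causal effects.

\section{Preliminaries}
\label{sec:prelim}

Let $G$ be an acyclic mixed graph on $p$ variables. Its SEM is $x=\Lambda^Tx+u$ with $u\sim N(0,\Omega)$ and $\Omega$ positive definite. The entry $\Lambda_{ij}$ is zero unless $G$ has the edge $i\to j$, and an off-diagonal entry $\Omega_{ij}$ is zero unless $G$ has the edge $i\leftrightarrow j$. Some coefficients may be fixed at known real values, which we regard as part of $G$. Writing $\theta$ for the free parameters, the covariance matrix is the polynomial map
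\[
\Sigma(\theta)=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.
\]
The data are $N$ independent draws from $N(0,\Sigma)$, where $\Sigma$ is positive definite.\footnote{An unknown mean is removed by an orthogonal transformation of the sample, at the cost of one observation.}

Let $\Sym$ and $\SymC$ be the spaces of real and complex symmetric $p\times p$ matrices. Transposes never involve conjugation. We write $|\cdot|$ for the Euclidean (Frobenius) norm and $\|\cdot\|$ for the operator norm. A \emph{standard normal} element of $\Sym$ has independent $N(0,1)$ coordinates in an orthonormal basis. For $0<\tau\le 1$ and a complex vector or matrix $v$, let
\[
|v|_\tau^2=|\re v|^2+\tau|\im v|^2 .
\]
Relative perturbations of $\Sigma$ are written $\Sigma\langle E\rangle=\Sigma^{1/2}(I+E)\Sigma^{1/2}$. The $1-\alpha$ quantile of $\chi^2_k$ is $\chi^2_{k,1-\alpha}$, and $\chi^2_k(\delta)$ is the noncentral distribution.

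\begin{mydef}
The \emph{variety} $\cV_G$ of the model is the closure in $\SymC$ of the set of matrices $\Sigma(\theta)$ with $\theta$ complex. The number of \emph{degrees of freedom} of $G$ is the codimension of $\cV_G$.
\end{mydef}

The set $\cV_G$ is an irreducible algebraic variety. It is the common zero set of all polynomial constraints implied by the model, including those that come from d-separation, overidentification and z-overidentification. Its codimension is $p(p+1)/2$ minus the maximal rank of the Jacobian of $\Sigma(\theta)$. For an identified model this is the familiar count of moments minus parameters.

\begin{mydef}
A covariance matrix $\Sigma_0=\Sigma(\theta_0)$ of the model is \emph{regular} if it is a smooth point of $\cV_G$ and the Jacobian has maximal rank at $\theta_0$.
\end{mydef}

Almost every parameter value gives a regular matrix. Let $T_G\subseteq\Sym$ be the real tangent space of $\cV_G$ at a regular $\Sigma_0$, in the coordinates $E\mapsto\Sigma_0\langle E\rangle$. Under the alternatives $\Sigma_0\langle H/\sqrt N\rangle$, standard theory gives the LR statistic the limit $\chi^2_k(\delta)$ with $\delta=\frac12\dist(H,T_G)^2$. This will be our benchmark for power.

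\section{Overidentification Tests with Auxiliary Instruments}
\label{sec:failure}

We first show what can go wrong. For $q\ge1$, let $G_q$ have nodes $z_0$, $w$ and, for $i=1,\dots,q$, nodes $z_i,x_i,y_i,s_i,v_i,t_i,t_i'$. Its directed edges are
\[
x_i\to y_i,\qquad s_i\to v_i,\qquad t_i\to w,\qquad t_i'\to w .
\]
Every pair of nodes is joined by a bidirected edge, except for the pairs
\begin{equation}
\label{eq:missing}
\{z_i,y_i\},\quad \{y_i,v_i\},\quad \{y_i,w\},\quad \{v_i,w\},\quad \{z_0,w\}.
\end{equation}

The method of \citet{chen17} identifies this model in three rounds. First, $z_i$ is an instrument for $x_i\to y_i$. Next, $y_i^*$ is an auxiliary instrument for $s_i\to v_i$. Finally, the variables $y_i^*,v_i^*$ together form an auxiliary instrumental set for the edges into $w$. The unused instrument $z_0$ gives one overidentifying constraint.

\begin{theorem}
\label{thm:failure}
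The model $G_q$ has one degree of freedom, and it has a parameter value at which, for every $t$,
\[
\liminf_{N\to\infty}\Prob(\mathrm{LR}>t)\ \ge\ \Prob(\chi^2_q>t).
\]
\end{theorem}

All proofs are given in the Appendix. For $q=10$, the nominal $5\%$ test rejects the true model with limiting probability above $95\%$. At each sample size the rejection probability is continuous in $\theta$, so the failure persists on an open set of parameters. Identification almost everywhere is no protection against it.

The cause is simple. When the $z_i$ are irrelevant, the other assumptions tie the $q$ coefficients of the edges $x_i\to y_i$ by a single equation, which says that a sum of squares is zero. Over the reals, this one equation fixes all $q$ coefficients, and the count of degrees of freedom is misleading. Over the complex numbers it removes one dimension, as the count assumes. This suggests fitting the model with complex coefficients. To turn that idea into a finite-sample guarantee, we first need an estimate whose error is exactly normal.

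\section{From a Covariance Matrix to a Normal Mean}
\label{sec:gauss}

The error of the sample covariance matrix is not normal, and its variance is unknown. A regression coefficient is better behaved, since its error is normal given the regressors. We therefore create regressions artificially. We hide the data in noise, remove the noise gradually, and regress each change on what was visible before it.

Let $X$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows. Let $(R_t)_{0\le t\le1}$ be an $n\times p$ matrix of independent standard Brownian bridges, generated independently of $X$. Put
\begin{equation}
\label{eq:LQ}
Y_t=tX+R_t,\qquad
L=\int_0^1 2t\,(Y_t^TY_t)^{-1}Y_t^T\,dY_t,\qquad
Q=\int_0^1 4t^2\,(Y_t^TY_t)^{-1}\,dt,
\end{equation}
where the first integral is an It\^o integral. Thus $L$ is a weighted sum of regression coefficients, and $Q$ is the variance that they accumulate. Both are observable.

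Fix $\varepsilon>0$ and a variance budget $\nu^2=2(1+\varepsilon)/n$. We say that the construction \emph{succeeds} if $\|Q\|<\nu^2$. In that case we spend the rest of the budget on fresh noise:
\begin{equation}
\label{eq:Z}
Z=\sym\big(L+(\nu^2I-Q)^{1/2}\,\Pi\big).
\end{equation}
Here $\sym M=(M+M^T)/2$, and $\Pi$ is an independent $p\times p$ matrix of independent $N(0,1)$ entries. Finally, define
\[
g(x)=2-\frac{2\log x}{x-1}=(x-1)-\tfrac23(x-1)^2+\cdots ,
\]
and apply it to matrices in the usual spectral sense.

\begin{theorem}
\label{thm:gauss}
Let $n\ge p+2$.
\begin{enumerate}[(i)]
\item For every positive definite $\Sigma$, there is a standard normal $\Xi\in\Sym$, a function of $X$, $R$, $\Pi$ and $\Sigma$, such that
\[
Z=g(\Sigma)+\nu\,\Xi\qquad\text{whenever the construction succeeds.}
\]
\item If $\varepsilon\le1$ and $\|\Sigma-I\|\le\varepsilon/4$, the construction fails with probability at most $C\varepsilon^{-1}\sqrt{p/n}$, where $C$ is an absolute constant.
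\end{enumerate}
\end{theorem}

At $\Sigma=I$, each coordinate of the sample covariance matrix has variance $2/n$. Since $g'(1)=1$, normality costs only the factor $1+\varepsilon$. A small pilot sample can be used to bring $\Sigma$ close to $I$, after which we may let $\varepsilon\to0$ as soon as $p/n\to0$. By comparison, the sample covariance matrix approaches its normal approximation in total variation only when $p^3/n\to0$ \citep{bubeck16}.

Failure is observable, and part (i) holds for every $\Sigma$. A test that declines to reject after a failure therefore loses some power but keeps its level.

To return from $Z$ to covariance matrices we need the inverse of $g$. We extend $g$ to $\C\setminus(-\infty,0]$ using the principal logarithm.

\begin{lemma}
\label{lem:h}
The function $g$ maps $\{x\in\C\setminus(-\infty,0]:|g(x)|<2\}$ biholomorphically onto the disc $|z|<2$.
\end{lemma}

Let $h(z)=1+z+\cdots$ be the inverse. Its power series converges on the convex set
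\[
\Ball=\{v\in\SymC:\|v\|<2\}.
\]
By the holomorphic functional calculus, $h$ is a biholomorphism from $\Ball$ onto an open subset of $\SymC$, with inverse $g$. In particular, $h(g(\Sigma))=\Sigma$ for every positive definite $\Sigma$ with $g(\Sigma)\in\Ball$.

\section{Model Testing Algorithm}
\label{sec:alg}

Algorithm \ref{alg:region} builds a random open set $\cC_k\subseteq\SymC$. It uses nothing about the model except the number $k$. Its tuning parameters are a pilot size $m$, the slack $\varepsilon$, and a weight $\tau$ for imaginary parts. The critical value is
\[
c=\text{the $1-\alpha$ quantile of }\chi^2_k+\tau\tilde\chi^2_k,
\]
where the two $\chi^2_k$ variables are independent. As $\tau\to0$, it tends to the usual value $\chi^2_{k,1-\alpha}$.

\begin{algorithm}[H]
\caption{Region(data, $k$, $\alpha$, $m$, $\varepsilon$, $\tau$)}
\label{alg:region}
\begin{algorithmic}
\State $A\gets$ the positive definite square root of the second-moment matrix of the first $m$ observations
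\State $X\gets$ the matrix of the other $n=N-m$ observations, multiplied on the right by $A^{-1}$
\State Compute $L$ and $Q$ from \eqref{eq:LQ}
\If{$\|Q\|\ge\nu^2$} \Return $\cC_k=\SymC$ \EndIf
\State Compute $Z$ from \eqref{eq:Z} and draw an independent standard normal $\Xi'\in\Sym$
\State $\cE\gets\{v\in\SymC:\ |v-Z-i\nu\Xi'|_\tau^2<\nu^2c\}$
\If{$\cE\not\subseteq\Ball$} \Return $\cC_k=\SymC$ \EndIf
\State \Return $\cC_k=\{A\,h(v)\,A:\ v\in\cE\}$
\end{algorithmic}
\end{algorithm}

The set $\cC_k$ is not a confidence region for $\Sigma$. Its radius reflects $k$ rather than the dimension $p(p+1)/2$, so it is usually far too small to contain $\Sigma$. Our main theorem says that it is nevertheless likely to meet any given variety of codimension $k$ through $\Sigma$.

\begin{theorem}
\label{thm:level}
Let $0<\alpha\le0.1$, $1\le k\le p(p+1)/2$, $m\ge p$, $N-m\ge p+2$, $\varepsilon>0$ and $0<\tau\le1$. Let $\cV\subseteq\SymC$ be an algebraic set that contains the true covariance matrix and whose irreducible components all have codimension at most $k$. Then
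\[
\Prob(\cC_k\cap\cV=\emptyset)\ \le\ \alpha .
\]
The set $\cV$ may depend on the first $m$ observations.
\end{theorem}

To test a model $G$ with $k\ge1$ degrees of freedom, we \emph{reject $G$ if $\cC_k$ does not meet $\cV_G$}. Since $\cC_k$ is open, this happens exactly when no complex $\theta$ has $\Sigma(\theta)\in\cC_k$. If the algorithm reaches its last line, the rule is to reject when
\begin{equation}
\label{eq:stat}
\inf_{\theta\text{ complex}}\ \nu^{-2}\,\big|g\big(A^{-1}\Sigma(\theta)A^{-1}\big)-Z-i\nu\Xi'\big|_\tau^2\ \ge\ c,
\end{equation}
where the infimum is over those $\theta$ for which $g$ is defined. This is a least squares fit of the model in its original parameters.

We now turn to power. For definiteness, we use the tuning
\begin{equation}
\label{eq:tuning}
m=\lceil\sqrt{Np}\,\rceil,\qquad \varepsilon=\tau=(p/N)^{1/5}.
\end{equation}

\begin{theorem}
\label{thm:power}
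Fix $k$ and $\alpha$, and use \eqref{eq:tuning}. Let $p$, the true covariance matrix $\Sigma$ and the algebraic set $\cV$ vary with $N$, with $p/N\to0$.
\begin{enumerate}[(i)]
\item Suppose $\cV$ contains no matrix $\Sigma\langle E\rangle$ with $E\in\SymC$ and $\|E\|\le d_N$, where $Nd_N^2/(p+1/\tau)\to\infty$. Then $\Prob(\cC_k\cap\cV=\emptyset)\to1$.
\item Fix $r,K>0$. Suppose that for each $N$ there is a holomorphic map $f$ from $\{E\in\SymC:\|E\|<r\}$ to $\C^k$ such that
\begin{enumerate}[(a)]
\item $f(E)$ is real for real $E$, and $f(E)=0$ whenever $\Sigma\langle E\rangle\in\cV$,
\item the derivative $Df(0)$ has orthonormal rows, and $|Df(E)x|\le K|x|$ for all $E$ and $x$, and
\item $\frac N2|f(0)|^2\to\delta$.
\end{enumerate}
Then $\liminf\Prob(\cC_k\cap\cV=\emptyset)\ge\Prob\big(\chi^2_k(\delta)>\chi^2_{k,1-\alpha}\big)$.
\end{enumerate}
In (ii), $\cV$ and $f$ may depend on the pilot sample, provided that (a) and (b) hold with probability tending to one and (c) holds in probability.
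\end{theorem}

Part (i) assumes no regularity. Part (ii) allows any number of variables $p=o(N)$. It does so because the imaginary noise cancels the bias that the curvature of a constraint would otherwise produce. For a fixed graph, the two theorems give the following.

\begin{corollary}
\label{cor:sem}
Let $G$ have $k\ge1$ degrees of freedom. With $\alpha$, $m$, $\varepsilon$ and $\tau$ as in Theorem \ref{thm:level}, the test rejects $G$ with probability at most $\alpha$ at every parameter value. With the tuning \eqref{eq:tuning}, its power tends to one at every $\Sigma$ that violates a polynomial constraint of $G$, and its asymptotic local power at every regular $\Sigma_0$ is at least that of the LR test.
\end{corollary}

In particular, the rejection probability at a regular point of the model tends to exactly $\alpha$. Protection at singular points is not bought by being conservative elsewhere.

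\section{Testing Single Assumptions and Causal Effects}
\label{sec:nested}

A researcher often wishes to test one missing edge, or one externally supplied coefficient, while maintaining the rest of the model. Let $G_0$ be obtained from $G_1$ by deleting edges or fixing coefficients, and let $k\ge1$ be the difference between their degrees of freedom. The pilot sample can be used to select the $k$ constraints of $G_0$ that are most informative about $G_1$. Any selection is valid, so a poor pilot sample costs only power.

\begin{corollary}
\label{cor:nested}
There is an algebraic set $\cV\supseteq\cV_{G_0}$, determined by the pilot sample, whose components have codimension at most $k$, with the following properties. The test that rejects when $\cC_k\cap\cV=\emptyset$ is exact for $G_0$ under the conditions of Theorem \ref{thm:level}. With the tuning \eqref{eq:tuning}, at every $\Sigma_0$ that is regular for both models, its asymptotic local power is at least that of the LR test of $G_0$ against $G_1$.
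\end{corollary}

Our construction of this set uses generators of the ideal of $\cV_{G_0}$, which may be expensive to compute. For a causal effect with a known identification formula, the formula is all that is needed. Let $\psi(\theta)$ be a direct or total effect, and suppose that
\begin{equation}
\label{eq:formula}
P_1(\Sigma(\theta))=\psi(\theta)\,P_0(\Sigma(\theta))
\end{equation}
for real polynomials $P_0$ and $P_1$. Auxiliary and quasi-instrumental sets \citep{chen17}, the half-trek criterion \citep{foygel12} and instrumental cutsets \citep{kumor19} all produce such formulas. If \eqref{eq:formula} holds almost everywhere, then by continuity it holds everywhere, even where $P_0$ vanishes.

\begin{corollary}
\label{cor:ci}
With $\alpha$, $m$, $\varepsilon$ and $\tau$ as in Theorem \ref{thm:level}, the set
\[
\{b\in\R:\ P_1-bP_0\text{ has a zero in }\cC_1\}
\]
contains $\psi(\theta)$ with probability at least $1-\alpha$ for every $\theta$. Suppose also that $P_0$ and the gradient of $P_1/P_0$ are nonzero at $\Sigma(\theta)$, and let $\mathrm{se}_N$ be the delta-method standard error of the plug-in estimator. With the tuning \eqref{eq:tuning}, for every $t$, the set excludes $\psi(\theta)+t\,\mathrm{se}_N$ with asymptotic probability at least that of the usual Wald interval.
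\end{corollary}

When the instruments are weak, this set may be unbounded. That possibility is unavoidable for any valid confidence set \citep{dufour97}.

\section{Discussion and Related Work}
\label{sec:related}

Several methods address testing near singularities. \citet{sturma22} test polynomial constraints with incomplete U-statistics. Their method covers inequalities and non-normal data, but it needs explicit constraints and relies on an asymptotic approximation. \citet{andrews16} enlarge the critical value of a minimum distance test according to the curvature of the null hypothesis, and \citet{bei26} treat functions whose first derivative degenerates. Both start from an asymptotically normal estimator and depend on the geometry of the particular hypothesis. \citet{mareis26} develop asymptotic inference for half-trek estimators when the relevance matrices are invertible.

Exact tests for general models also exist. One can maximize a simulated p-value over the nuisance parameters, or over a confidence set for them \citep{berger94,dufour06}. This requires the distribution of the statistic at every candidate parameter value. The split likelihood ratio test \citep{wasserman20} has a universal critical value, but it does not attain the local power of the LR test. To our knowledge, no earlier test for linear SEMs combines exact level, a critical value determined by the degrees of freedom, and that power.

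Our proofs draw on several known ideas. The process $Y_t$ is the one studied by \citet{follmer85}. Completing a martingale of bounded quadratic variation to a normal vector is a known device; see \citet{eldan14}. Adding noise to data in order to obtain tractable conditional distributions is the idea behind data fission \citep{leiner25}. What Theorem \ref{thm:gauss} adds is an integrand that makes the drift deterministic and the quadratic variation observable at the same time. \citet{bresler25} give a different, approximate reduction from covariance models to mean models in the spiked case, and \citet{koltchinskii21} removes the bias of smooth functionals of large covariance matrices by an iterated bootstrap.

Imaginary noise was used by \citet{stefanski89} for unbiased estimation of entire functions of a normal mean. The geometric step rests on \citet[Theorem 3.3]{klartag18}, who used stochastic localization to decompose a complex normal distribution into $k$-dimensional ones centered on a smooth zero set of $k$ holomorphic functions. Lemma \ref{lem:max} is a version of that result. We prove it directly because we need it for singular varieties joined to the complement of a convex set. Lemma \ref{lem:tail} is in the line of the comparison inequalities of \citet{bock87} and \citet{szekely03}.

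Theorem \ref{thm:level} makes no use of the graph. It applies equally to models with latent factors, feedback or equality restrictions, and to any other rational parametrization of a covariance matrix.

The results have limitations. Exactness relies on normal errors, and only equality constraints are tested. The test is randomized, and in practice the integrals in \eqref{eq:LQ} must be discretized. Like maximum likelihood, \eqref{eq:stat} is a nonconvex problem, and a rejection is justified only by the global infimum. Theorem \ref{thm:power} keeps $k$ fixed, and the tuning \eqref{eq:tuning} was chosen for simplicity. We have not studied small-sample power numerically.

\section{Conclusion}

We showed that the standard test of fit can almost always reject a true model that is identified by auxiliary variables. We then gave a test that keeps its level in finite samples for every linear SEM with normal errors, whatever the strength of the instruments, and that loses no local power at regular parameter values. It rests on an exact reduction from a covariance matrix to a normal mean. The same reduction gives tests of individual assumptions and confidence sets for causal effects.

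\appendix
\section{Proof That the Test Is Exact}

We use the following bound \citep[Theorem II.13]{davidson01}. Let $s_{\min}$ and $s_{\max}$ be the extreme singular values of an $n\times p$ matrix of independent $N(0,1)$ entries, with $n\ge p$. For $u\ge0$,
\begin{equation}
\label{eq:DS}
\Prob(s_{\min}\le\sqrt n-\sqrt p-u)\le e^{-u^2/2},\qquad
\Prob(s_{\max}\ge\sqrt n+\sqrt p+u)\le e^{-u^2/2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:gauss}}

\textbf{The drift of $Y$.} Put $\Delta=\Sigma-I$ and $C_t=I+t\Delta$. For $0\le t\le1$ these matrices commute, and $C_t$ is positive definite. The rows of $Y$ are independent centered Gaussian processes. For $s\le t$, the covariance of a row at times $s$ and $t$ is
\[
st\Sigma+s(1-t)I=sC_t .
\]
For a row of $Y_tC_t^{-1}$ it is therefore $sC_s^{-1}$, which does not depend on $t$. Hence $Y_tC_t^{-1}$ has independent increments and is a continuous martingale in the filtration of $Y$. Since $\frac{d}{dt}(tC_t^{-1})=C_t^{-2}$, the process $W_t=\int_0^td(Y_sC_s^{-1})\,C_s$ is a standard $n\times p$ Brownian motion in that filtration. By the product rule,
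\begin{equation}
\label{eq:sde}
dY_t=Y_tC_t^{-1}\Delta\,dt+dW_t .
\end{equation}

\textbf{The estimate $L$.} For each $t>0$, the matrix $Y_t^TY_t$ is Wishart with $n$ degrees of freedom and scale $tC_t$, so it is almost surely invertible. Let $H_t=2t(Y_t^TY_t)^{-1}Y_t^T$, with $H_t=0$ where the inverse does not exist. For almost every time and outcome,
\[
H_tY_t=2tI,\qquad H_tH_t^T=4t^2(Y_t^TY_t)^{-1}.
\]
The second matrix has expectation $4tC_t^{-1}/(n-p-1)$, so both integrals in \eqref{eq:LQ} exist. The laws of $Y$ for different $\Sigma$ are mutually absolutely continuous, so $L$ can be taken to be a function of the path that does not depend on $\Sigma$. By \eqref{eq:sde},
\[
L=\int_0^12t\,C_t^{-1}\Delta\,dt+M_1=g(\Sigma)+M_1,\qquad M_t=\int_0^tH_s\,dW_s,
\]
where we used $\int_0^1 2tx/(1+tx)\,dt=2-2\log(1+x)/x$ for $x>-1$.

\textbf{Normality.} Let $Q_t=\int_0^tH_sH_s^T\,ds$, so that $Q_1=Q$. Let $\zeta$ be the first time at which $\|Q_t\|=\nu^2$, or $1$ if there is none. Define
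\[
\widetilde M=M_\zeta+(\nu^2I-Q_\zeta)^{1/2}\Pi .
\]
For a real $p\times p$ matrix $U$, the martingale $\tr(U^TM_t)$ has quadratic variation $\tr(U^TQ_tU)$. Hence
\[
\exp\big(i\tr(U^TM_{t\wedge\zeta})+\tfrac12\tr(U^TQ_{t\wedge\zeta}U)\big)
\]
is a bounded martingale with mean one. Integrating out $\Pi$ first, we obtain
\[
\E\,e^{i\tr(U^T\widetilde M)}
=\E\exp\big(i\tr(U^TM_\zeta)-\tfrac12\tr(U^T(\nu^2I-Q_\zeta)U)\big)
=e^{-\nu^2|U|^2/2}.
\]
So the entries of $\widetilde M$ are independent $N(0,\nu^2)$. Since $\sym$ is the orthogonal projection onto $\Sym$, the matrix $\Xi=\nu^{-1}\sym\widetilde M$ is standard normal. On success $\zeta=1$, and then $Z=g(\Sigma)+\nu\Xi$. This proves (i).

\textbf{The failure probability.} We may assume $n\ge16p$, since otherwise the bound is trivial for $C\ge4$. Let $s_t$ be the least singular value of $Y_t(tC_t)^{-1/2}$. For each $t>0$ it has the law of $s_{\min}$. Since $\|C_t^{-1}\|\le(1-\varepsilon/4)^{-1}$,
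\[
\|Q\|\le\frac{2}{n(1-\varepsilon/4)}\int_0^12t\,\frac{n}{s_t^2}\,dt .
\]
Failure thus forces the last integral to be at least $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$. By Markov's inequality, failure has probability at most $(2/\varepsilon)\,\E(n/s_{\min}^2-1)_+$.

On the event $s_{\min}\ge\sqrt n/2$ we have $(n/s_{\min}^2-1)_+\le8(\sqrt n-s_{\min})_+/\sqrt n$. By \eqref{eq:DS}, this has expectation at most $8(\sqrt p+2)/\sqrt n$. The complementary event has probability at most $e^{-n/32}$. Also, $s_{\min}^{-2}$ is at most the trace of a standard inverse Wishart matrix, whose diagonal entries have the law of $1/\chi^2_{n-p+1}$. So $n/s_{\min}^2$ has $L^2$ norm at most $np/(n-p-3)\le2p$. By Cauchy--Schwarz, the complementary event contributes at most $2pe^{-n/64}=O(p/n)$. This proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:h}}

Write $x=e^\ell$ with $\ell$ in the strip $|\im\ell|<\pi$. Then $g(x)=2-2y(\ell)$, where $y(\ell)=\ell/(e^\ell-1)$. The condition $|g|<2$ says that $y$ lies in the disc
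\[
\mathbb D=\{|y-1|<1\}=\{\re(1/y)>1/2\}.
\]
On the boundary lines $\ell=a\pm i\pi$,
\[
\re(1/y)=\frac{-a(e^a+1)}{a^2+\pi^2}\le\frac1\pi<\frac12 .
\]
Within the closed strip, $y\to0$ as $\re\ell\to+\infty$ and $y\to\infty$ as $\re\ell\to-\infty$. Hence $y$, restricted to the preimage of $\mathbb D$ in the strip, is a proper holomorphic map to $\mathbb D$. It therefore takes every value of $\mathbb D$ the same number of times, counted with multiplicity.

It takes the value $1$ at $\ell=0$, where $y'(0)=-1/2$. Any other solution $\ell=a+ib$ satisfies $e^\ell=1+\ell$. For $b=0$ this forces $a=0$. For $0<|b|<\pi$, the imaginary part gives $e^a=b/\sin b>1$, so $a>0$. The real part then gives $b\cot b=1+a>1$, which is impossible. So every value is taken exactly once. \qed

\subsection{Two Lemmas on Complex Normal Vectors}

In this subsection, $1\le k\le d$ and $\Psi\in\C^d$ has independent standard normal real and imaginary parts. For positive semidefinite Hermitian matrices $\Gamma_1,\Gamma_2$ and an independent copy $\Psi'$, the sum $\Gamma_1^{1/2}\Psi+\Gamma_2^{1/2}\Psi'$ has the law of $(\Gamma_1+\Gamma_2)^{1/2}\Psi$. Let $\mathcal H_k$ be the set of Hermitian $\Gamma$ with $0\preceq\Gamma\preceq I$ and rank at most $k$.

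\begin{mydef}
A closed set $\mathcal W\subseteq\C^d$ has the \emph{$k$-disc property} if, for every $v\in\mathcal W$ and every complex subspace $\mathcal R$ of dimension $k+1$, there is a nonconstant holomorphic map $\gamma$ from a disc around $0\in\C$ into $\mathcal W\cap(v+\mathcal R)$ with $\gamma(0)=v$.
\end{mydef}

\begin{lemma}
\label{lem:max}
Let $\mathcal W$ have the $k$-disc property and let $\mu\in\mathcal W$. For every smooth, compactly supported $\varphi:\C^d\to\R$,
\[
\E\,\varphi(\mu+\Psi)\ \le\ \sup_{v\in\mathcal W,\ \Gamma\in\mathcal H_k}\E\,\varphi(v+\Gamma^{1/2}\Psi).
\]
\end{lemma}

\begin{proof}
Let $u(v,\Gamma)=\E\varphi(v+\Gamma^{1/2}\Psi)$. It is bounded and continuous, and each of its derivatives in $v$ is bounded uniformly in $\Gamma$. For $\kappa>0$, the function
\[
\Phi(v,\Gamma)=u(v,\Gamma)-4\kappa\tr\Gamma-\kappa|v|^2
\]
attains its maximum over $v\in\mathcal W$ and $0\preceq\Gamma\preceq I$. Let $(v,\Gamma)$ be a maximizer, and suppose that $\Gamma$ has rank greater than $k$.

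Apply the disc property to a subspace of the range of $\Gamma$. This gives $\gamma(z)=v+z^jw+O(z^{j+1})$, with $j\ge1$ and $w\ne0$ in that range. For small $r>0$, put $\rho=r^j$ and $\Gamma_r=\Gamma-\frac12\rho^2w\bar w^T$, so that $0\preceq\Gamma_r\preceq I$. Consider the random increments
\[
D_1=\rho\,\xi w/\sqrt2,\qquad D_2=\gamma(re^{i\vartheta})-v,
\]
where $\xi\in\C$ has independent standard normal real and imaginary parts and $\vartheta$ is uniform on $[0,2\pi]$. Both have mean zero, the second by the mean value property. As vectors in $\R^{2d}$, their covariance matrices agree up to $o(\rho^2)$, and their third absolute moments are $O(\rho^3)$. Taylor's formula gives
\[
\E\,u(v+D_2,\Gamma_r)=\E\,u(v+D_1,\Gamma_r)+o(\rho^2)=u(v,\Gamma)+o(\rho^2).
\]
Moreover, $\tr\Gamma_r=\tr\Gamma-\frac12\rho^2|w|^2$ and $\E|v+D_2|^2=|v|^2+\rho^2|w|^2+o(\rho^2)$. Therefore
\[
\E\,\Phi(v+D_2,\Gamma_r)=\Phi(v,\Gamma)+\kappa\rho^2|w|^2+o(\rho^2).
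\]
Since $v+D_2\in\mathcal W$, this contradicts maximality for small $r$.

Hence $\Gamma\in\mathcal H_k$, and $u(\mu,I)-4\kappa d-\kappa|\mu|^2\le\Phi(v,\Gamma)\le u(v,\Gamma)$. Letting $\kappa\to0$ finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:tail}
Let $t_0=(1+\tau)(k+1)$. For $\Gamma\in\mathcal H_k$ and $t\ge t_0$,
\[
\Prob(|\Gamma^{1/2}\Psi|_\tau^2>t)\le\Prob(\chi^2_k+\tau\tilde\chi^2_k>t).
\]
At $t=t_0$, the right side exceeds $0.1$.
\end{lemma}

\begin{proof}
We have $\Gamma\preceq\Gamma'$ for some orthogonal projection $\Gamma'$ of rank $k$. Adding an independent vector to a centered normal vector cannot increase the probability of a symmetric convex set \citep{anderson55}. So we may assume $\Gamma=\Gamma'$. Then $\Gamma^{1/2}\Psi$ has the law of $U(\xi+i\xi')$, where $U$ is a $d\times k$ matrix with orthonormal columns and $\xi,\xi'\in\R^k$ are independent standard normal vectors.

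The matrix $U^TU$ is complex symmetric with norm at most one. By Takagi's factorization, after multiplying $U$ on the right by a unitary matrix, it is diagonal with entries $s_1,\dots,s_k\in[0,1]$. Put $a=(1+\tau)/2$ and $b=(1-\tau)/2$. Since $|x|_\tau^2=a|x|^2+b\re(x^Tx)$, the variable to be bounded is
\[
S=\sum_{j=1}^k\big[(a+bs_j)\,\xi_j^2+(a-bs_j)\,\xi_j'^2\big].
\]
When all $s_j=1$, this is $\chi^2_k+\tau\tilde\chi^2_k$. We show that $\Prob(S>t)$ is nondecreasing in each $s_j$ for $t\ge t_0$.

Fix $j$ and let $\lambda_\pm=a\pm bs_j$. Let $f$ be the density of $S^+=S+\lambda_+e+\lambda_-e'$, where $e,e'$ are independent $\chi^2_2$ variables. If $\phi$ is the Laplace transform of the law of $S$, then $t\mapsto\Prob(S>t)$ has Laplace transform $(1-\phi(z))/z$. The derivative of this in $s_j$ is
\[
b\,\phi(z)\Big(\frac1{1+2\lambda_+z}-\frac1{1+2\lambda_-z}\Big)
=\frac{-2b(\lambda_+-\lambda_-)\,z\,\phi(z)}{(1+2\lambda_+z)(1+2\lambda_-z)} .
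\]
As $f(0)=0$, it follows that
\[
\frac{\partial}{\partial s_j}\Prob(S>t)=-2b(\lambda_+-\lambda_-)f'(t).
\]
A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal \citep{yamazato78}. It therefore suffices to show that a mode $x_0$ of $f$ satisfies $x_0\le t_0$.

Write $S^+$ as a sum of $2k+4$ independent $\chi^2_1$ variables with weights $\lambda_l>0$. These weights have average $a$. Let $f_l$ be the density of $S^++\lambda_le''$, where $e''$ is a further independent $\chi^2_2$ variable. Comparing Laplace transforms gives
\[
xf(x)=\sum_l\lambda_lf_l(x),\qquad f-f_l=2\lambda_lf_l' .
\]
Put $w_l=\frac12\big(1-f_l(x_0)/f(x_0)\big)$. Differentiating the first identity at $x_0$, where $f'(x_0)=0$, and using the second, we get $\sum_lw_l=1$. Now $f_l(x_0)=\E f(x_0-\lambda_le'')$, and $f$ is nondecreasing to the left of $x_0$. So $w_l$ is a nondecreasing function of $\lambda_l$, and Chebyshev's sum inequality gives $\sum_l\lambda_lw_l\ge a$. The first identity then yields
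\[
x_0=\sum_l\lambda_l(1-2w_l)\le(2k+4)a-2a=t_0 .
\]

For the last claim, apply the monotonicity starting from $s_1=\dots=s_k=0$:
\[
\Prob(\chi^2_k+\tau\tilde\chi^2_k>t_0)\ge\Prob(\chi^2_{2k}>2k+2)=\Prob(J\le k-1),
\]
where $J$ is Poisson with mean $k+1$. This equals $e^{-2}$ for $k=1$ and $4e^{-3}$ for $k=2$, both above $0.1$. In general $J$ has median $k+1$, and Stirling's bound gives $\Prob(J=k)=\Prob(J=k+1)\le(2\pi(k+1))^{-1/2}$. For $k\ge3$ the probability is thus at least $\frac12-2/\sqrt{8\pi}>0.1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:level}}

Condition on the pilot sample. Then $A$ and $\cV$ are fixed, and $A$ is invertible almost surely. The rows of $X$ are independent $N(0,\Sigma_A)$, where $\Sigma_A=A^{-1}\Sigma A^{-1}$. Identify $\SymC$ with $\C^d$ through a real orthonormal basis of $\Sym$, and define
\[
\mathcal W=\{v\in\Ball:\ A\,h(v)\,A\in\cV\}\ \cup\ (\SymC\setminus\Ball).
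\]
This set is closed. It contains $\mu=g(\Sigma_A)$, because either $\mu\notin\Ball$ or $Ah(\mu)A=\Sigma\in\cV$.

We check the $k$-disc property at $v\in\mathcal W$ for a subspace $\mathcal R$ of dimension $k+1$.

Suppose first that $v\notin\Ball$. By the Hahn--Banach theorem, there is a complex linear functional $\ell$ with $|\ell(x)|\le\|x\|$ for all $x$ and $\ell(v)=\|v\|\ge2$. Since $k+1\ge2$, some nonzero $w\in\mathcal R$ has $\ell(w)=0$. The line $z\mapsto v+zw$ avoids $\Ball$, so it lies in $\mathcal W$.

Suppose now that $v\in\Ball$. Since $x\mapsto Ah(x)A$ is biholomorphic onto an open set, $\mathcal W\cap\Ball$ is an analytic set of dimension at least $d-k$ at $v$. We use two standard facts \citep{chirka89}. At a common point, the codimension of an intersection of analytic sets in $\C^d$ is at most the sum of their codimensions. An analytic set of positive dimension at a point contains a nonconstant holomorphic disc through that point. By the first fact, $\mathcal W\cap\Ball\cap(v+\mathcal R)$ has dimension at least one at $v$, and the second fact supplies the disc.

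The set $\nu^{-1}\mathcal W$ has the $k$-disc property as well. Let $\dist_\tau$ denote distance in the norm $|\cdot|_\tau$, and fix $t\ge t_0$. Let $0\le\varphi\le1$ be smooth and compactly supported in the open set $\{x:\dist_\tau(x,\nu^{-1}\mathcal W)^2>t\}$. For $v\in\nu^{-1}\mathcal W$, we have $\varphi(v+x)=0$ unless $|x|_\tau^2>t$. Apply Lemmas \ref{lem:max} and \ref{lem:tail}, and let $\varphi$ increase to the indicator of that open set. This gives
\[
\Prob\big(\dist_\tau(\mu+\nu\Psi,\mathcal W)^2>\nu^2t\big)\le\Prob(\chi^2_k+\tau\tilde\chi^2_k>t).
\]
Since $\alpha\le0.1$, Lemma \ref{lem:tail} also gives $c>t_0$. Letting $t$ increase to $c$,
\begin{equation}
\label{eq:tube}
\Prob\big(\dist_\tau(\mu+\nu\Psi,\mathcal W)^2\ge\nu^2c\big)\le\alpha .
\end{equation}

Take $\Psi=\Xi+i\Xi'$, with $\Xi$ from Theorem \ref{thm:gauss}(i). If $\cC_k\cap\cV=\emptyset$, then the construction has succeeded, so $\cE$ is centered at $\mu+\nu\Psi$. Moreover $\cE\subseteq\Ball$, and no $v\in\cE$ has $Ah(v)A\in\cV$. So $\cE$ misses $\mathcal W$, and the event in \eqref{eq:tube} occurs. \qed

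\section{Additional Proofs}

\subsection{Proof of Theorem \ref{thm:failure}}

Let $M$ be the symmetric matrix whose only nonzero entries are, for each $i$ and up to symmetry,
\[
M_{y_is_i}=M_{y_it_i}=M_{x_it_i'}=M_{x_iw}=M_{v_it_i'}=M_{z_0t_i'}=1,\qquad M_{x_iv_i}=M_{s_it_i}=-1 .
\]
Choose $\kappa>0$ so small that $\Sigma_0=I+\kappa M$ is positive definite. This matrix vanishes on the pairs \eqref{eq:missing}, so $\Lambda=0$ and $\Omega=\Sigma_0$ is a parameter value of $G_q$.

If the entries $\Omega_{z_ix_i}$ are changed to small nonzero values, the linear systems of all three rounds in Section \ref{sec:failure} are diagonal and nonsingular. The parametrization therefore has a rational inverse. There are $4q+1$ missing bidirected edges and $4q$ coefficients, so there is one degree of freedom.

Let $\beta_i$ be the coefficient of $x_i\to y_i$. We claim that if a sequence of real parameter values has $\Sigma(\theta)\to\Sigma_0$, then $\beta_i\to0$ for all $i$. Rescale the error terms of $y_i$, $v_i$ and $w$ to have unit coefficient vectors, and write them as
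\[
a_iy_i-b_ix_i,\qquad c_iv_i-d_is_i,\qquad ew-\sum_i(f_it_i+f_i't_i').
\]
Take any subsequence along which these vectors converge. In the limit, the last four kinds of missing edges in \eqref{eq:missing} give
\[
b_ic_i-a_id_i=0,\qquad b_if_i'-a_if_i=b_ie,\qquad c_if_i'+d_if_i=0,\qquad \sum_if_i'=0 .
\]
The first equation gives $(c_i,d_i)=\pm(a_i,b_i)$. The next two then give $f_i'=b_i^2e$ and $f_i=-a_ib_ie$. So $e\ne0$, and the last equation becomes $\sum_ib_i^2=0$. Thus $b_i=0$ in every such limit, which proves the claim.

Now sample from $\Sigma_0$. Let $S$ be the sample covariance matrix, and let $\hat\Sigma=\Sigma(\hat\theta)$ come within $1/N$ of the infimum
\[
\mathrm{LR}=\inf_\theta N\big[\tr(S\Sigma(\theta)^{-1})-\log\det(S\Sigma(\theta)^{-1})-p\big].
\]
The value at $\Sigma_0$ is $O_P(1)$. Hence $\hat\Sigma-\Sigma_0=O_P(N^{-1/2})$ and
\[
\mathrm{LR}=\tfrac N2\big|\Sigma_0^{-1/2}(S-\hat\Sigma)\Sigma_0^{-1/2}\big|^2+o_P(1).
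\]
The missing edge between $z_i$ and $y_i$ gives $\hat\Sigma_{z_iy_i}=\hat\beta_i\hat\Sigma_{z_ix_i}$. Here $\hat\beta_i=o_P(1)$ by the claim, and $\hat\Sigma_{z_ix_i}=O_P(N^{-1/2})$. So $\hat\Sigma_{z_iy_i}=o_P(N^{-1/2})$.

The submatrix of $\Sigma_0$ on $z_1,y_1,\dots,z_q,y_q$ is the identity, so the corresponding columns of $\Sigma_0^{1/2}$ are orthonormal. It follows that $\frac12|\Sigma_0^{-1/2}H\Sigma_0^{-1/2}|^2\ge\sum_iH_{z_iy_i}^2$ for every $H\in\Sym$. Therefore $\mathrm{LR}\ge N\sum_iS_{z_iy_i}^2-o_P(1)$, and the right side converges in law to $\chi^2_q$. \qed

\subsection{Proof of Theorem \ref{thm:power}}

We keep the notation $\Sigma_A$, $\mu$ and $\Psi$ from the proof of Theorem \ref{thm:level}, and put $\eta=(p/N)^{2/9}$. Note that $\nu^2\sim2/N$, $c\to\chi^2_{k,1-\alpha}$, $\eta=o(\varepsilon)$ and $\eta=o(\sqrt\tau)$.

The eigenvalues of $\Sigma_A^{-1}$ are those of a standard Wishart matrix with $m$ degrees of freedom, divided by $m$. By \eqref{eq:DS}, $\|\Sigma_A-I\|=O_P(\sqrt{p/m})=o_P(\eta)$. We may therefore condition on a pilot sample with $\|\Sigma_A-I\|\le\eta$. All bounds below are uniform over such samples.

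For large $N$ we have $\|\mu\|\le2\eta$. By Theorem \ref{thm:gauss}(ii), the construction succeeds with probability tending to one. By \eqref{eq:DS}, $\|\Psi\|=O_P(\sqrt p)$. Every point of $\cE$ is within Euclidean distance $\nu\sqrt{c/\tau}$ of its center $\mu+\nu\Psi$. Hence
\begin{equation}
\label{eq:radius}
\sup_{v\in\cE}\|v-\mu\|=O_P\big(\sqrt{(p+1/\tau)/N}\big)=o_P(\eta).
\end{equation}
In particular, the algorithm reaches its last line with probability tending to one.

For $\|x\|\le\eta$, define $E(x)$ by $Ah(\mu+x)A=\Sigma\langle E(x)\rangle$. The polar decomposition gives $A\Sigma^{-1/2}=\Sigma_A^{-1/2}U$ with $U$ real orthogonal, so
\[
E(x)=U^T\Sigma_A^{-1/2}\,h(\mu+x)\,\Sigma_A^{-1/2}U-I,\qquad E(0)=0 .
\]
Differentiating the series $h(v)=I+v+\cdots$ term by term shows that $DE(x)$ differs from the isometry $y\mapsto U^TyU$ by a linear map of norm $O(\eta)$. This holds whether $\SymC$ carries the Euclidean norm or the operator norm, with constants independent of $p$. In particular, $\|E(x)\|\le2\|x\|$ for large $N$. Together with \eqref{eq:radius}, this proves (i).

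For (ii), the Schwarz lemma on complex lines through the origin gives $|(Df(E)-Df(0))y|\le(2K/r)\|E\|\,|y|$. Define the linear map $Py=Df(0)[U^TyU]$. It is real and has orthonormal rows. Write
\[
f(E(x))=f(0)+Px+\rho(x).
\]
Then $\rho$ is holomorphic near the convex set $\mathcal K=\{\|x\|\le\eta\}$ and $\rho(0)=0$. By the two derivative bounds, $\rho$ is $C\eta$-Lipschitz on $\mathcal K$ in the Euclidean norm, where $C$ depends only on $K$ and $r$.

Let $\pi$ be the Euclidean projection onto $\mathcal K$. It is $1$-Lipschitz and commutes with multiplication by $e^{i\vartheta}$. The law of $\pi(\nu\Psi)$ is therefore invariant under this multiplication, and the mean value property gives
\[
\E\,\rho(\pi(\nu\Psi))=\rho(0)=0 .
\]
The Gaussian Poincar\'e inequality, applied to each of the $2k$ real coordinates, now gives $\E|\rho(\pi(\nu\Psi))|^2\le2k(C\eta\nu)^2$. Since $\pi(\nu\Psi)=\nu\Psi$ with probability tending to one, $\rho(\nu\Psi)=o_P(\nu)$.

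Suppose that $\cC_k$ meets $\cV$. Outside an event of vanishing probability, there is then an $x\in\mathcal K$ with $|x-\nu\Psi|_\tau<\nu\sqrt c$ and $f(E(x))=0$. Thus
\[
f(0)+\nu P\Psi=P(\nu\Psi-x)-\rho(x),\qquad
|\rho(x)|\le|\rho(\nu\Psi)|+C\eta\nu\sqrt{c/\tau}=o_P(\nu).
\]
Taking real parts, we get $|f(0)/\nu+P\Xi|\le\sqrt c+o_P(1)$. The square of the left side has the law $\chi^2_k(|f(0)|^2/\nu^2)$, and $|f(0)|^2/\nu^2\to\delta$. So the probability that $\cC_k$ meets $\cV$ is at most $\Prob(\chi^2_k(\delta)\le\chi^2_{k,1-\alpha})+o(1)$. The argument was conditional on the pilot sample, so it also covers $\cV$ and $f$ that depend on it. \qed

\subsection{Proofs of the Corollaries}

In each case, the finite-sample claim is Theorem \ref{thm:level}. Note that $\cV_G$ is stable under conjugation, so its ideal has real generators. At a smooth point, their gradients span the orthogonal complement of the tangent space.

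\begin{proof}[Proof of Corollary \ref{cor:sem}]
If $\Sigma\notin\cV_G$, apply Theorem \ref{thm:power}(i) with a small constant $d_N$. For local power, let $\Sigma_N=\Sigma_0\langle H/\sqrt N\rangle$. Choose a vector $F$ of $k$ real polynomials that vanish on $\cV_G$ and have independent gradients at $\Sigma_0$. Let $f(E)=B_NF(\Sigma_N\langle E\rangle)$, where the real $k\times k$ matrix $B_N$ makes the rows of $Df(0)$ orthonormal. The $B_N$ are bounded for large $N$, so conditions (a) and (b) hold. A first-order expansion at $\Sigma_0$ gives (c) with $\delta=\frac12\dist(H,T_G)^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nested}]
Let $F$ be a vector of real generators of the ideal of $\cV_{G_0}$. Let $\hat\Sigma$ be a real point of $\cV_{G_0}$ nearest to $A^2$. Suppose that it is positive definite and is a smooth point of both varieties, with real tangent spaces $\hat T_0\subseteq\hat T_1$ in the coordinates $\hat\Sigma\langle E\rangle$. Choose an orthonormal basis of the $k$-dimensional space $\hat T_1\cap\hat T_0^\perp$. Let $B$ be the real matrix of least norm for which the derivative of $E\mapsto BF(\hat\Sigma\langle E\rangle)$ at $0$ has this basis as its rows. In all other cases, let $B=0$. These choices can be made semialgebraically, and hence measurably.

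Put $\cV=\{BF=0\}$. It contains $\cV_{G_0}$, and it is defined by $k$ equations, so its components have codimension at most $k$.

Under $\Sigma_N=\Sigma_0\langle H/\sqrt N\rangle$, we have $\hat\Sigma\to\Sigma_0$ in probability. Along $\cV_{G_0}$ near $\Sigma_0$, the tangent spaces vary continuously and $DF$ has constant rank. So $B$ is bounded by a constant with probability tending to one. The derivative of $E\mapsto BF(\Sigma_N\langle E\rangle)$ at $0$ has rows that are orthonormal up to $o_P(1)$. Multiplying this map by a real matrix $I+o_P(1)$ gives an $f$ satisfying (a) and (b). A first-order expansion gives (c) in probability, with $\delta$ equal to half the squared norm of the projection of $H$ onto $T_{G_1}\cap T_{G_0}^\perp$. This is the noncentrality of the LR test of $G_0$ against $G_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
For $b=\psi(\theta)$, the zero set of $P_1-bP_0$ contains $\Sigma(\theta)$ and is either a hypersurface or all of $\SymC$. This gives the coverage. For the second claim, let $\phi(E)=(P_1/P_0)(\Sigma(\theta)\langle E\rangle)$, which is holomorphic near $0$. The standard error is $\mathrm{se}_N=\sqrt{2/N}\,|D\phi(0)|$. For $b_N=\psi(\theta)+t\,\mathrm{se}_N$, apply Theorem \ref{thm:power}(ii) to $\cV=\{P_1-b_NP_0=0\}$ and $f=(\phi-b_N)/|D\phi(0)|$. Here $\delta=t^2$, which is also the noncentrality of the Wald test.
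\end{proof}

\end{document}
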